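# Hidden convexity and necessary and sufficient conditions for optimality of vectorial autonomous variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\int_a^b f(v(t),v'(t))\,dt$ among arcs in $\mathbb R^n$ with fixed endpoints, where $f(x,z)=\Phi(g(x),z)$. The potential $g$ is continuous and has convex sublevel sets, and $\Phi$ is continuous, nonnegative and nondecreasing in its first variable. The integrand may be nonsmooth, noncoercive, and nonconvex in both variables.

We prove that the problem is convex up to one real parameter, the least value of $g$ along the arc. Once this parameter is frozen, a weak form of the Euler-Lagrange and DuBois-Reymond conditions is necessary and sufficient for optimality. If an endpoint minimizes $g$, it is necessary and sufficient for global optimality. In that case, for integrands convex in $z$ whose support planes have a limiting intercept at infinity, we also obtain thresholds on $b-a$ for existence and nonexistence of the minimum.

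For any $C^2$ Hamiltonian with $H_{pp}>0$ which is quasiconcave in $x$, we show that every orbit on which $H_x\neq0$ has Morse index at most one. If quasiconcavity fails, adding a convex quadratic function of $p$ produces orbits of arbitrarily large index.

*Mathematics Subject Classification.* 49K05, 49J05, 49N15, 70H03.

*Key words and phrases.* Autonomous Lagrangians, hidden convexity, DuBois-Reymond condition, sufficient conditions, Morse index, noncoercive problems.

## 1. Introduction

We study the autonomous Lagrange problem

$$\text{(P)}\qquad \text{minimize } F(v):=\int_a^b f(v(t),v'(t))\,dt,\qquad v\in\Omega,$$

where $\Omega:=\{v\in W^{1,1}(a,b;\mathbb R^n): v(a)=\alpha,\ v(b)=\beta\}$. Our question is when the first order necessary conditions already imply global optimality.

The classical answer is joint convexity of $f$, or concavity of the Hamiltonian in the state variable (see [16], [18], and [17] for the corresponding Hamilton-Jacobi theory). Without it, one usually has to construct a field of extremals or solve a Riccati inequality along the candidate arc, as in [19]. In finite-dimensional programming, Arrow and Enthoven [3] replaced convexity by convexity of the sublevel sets. That property is not preserved by sums, so their argument does not apply to integrals.

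For $n=1$, Marcelli [13] found that autonomy can take the place of convexity. She considered nondecreasing trajectories and took the state as the independent variable. She proved that the DuBois-Reymond inclusion, with an upper bound on its constant, is necessary and sufficient for optimality, and deduced that solvability is governed by the mean slope. Scalar problems without the constraint were reduced to this case in [8], [9]. For $n>1$ the DuBois-Reymond condition remains necessary (see [10]), but the state can no longer serve as a parameter.

We show that in every dimension the *level of the potential* can serve instead. Except in Section 4 and Theorem 4, we assume that $f(x,z)=\Phi(g(x),z)$, where

- **(H1)** $g:\mathbb R^n\to\mathbb R$ is continuous and *quasiconvex*, meaning that the sets $C_s:=\{g\le s\}$ are convex;
- **(H2)** $\Phi:\mathbb R\times\mathbb R^n\to[0,+\infty)$ is continuous, and $\Phi(\cdot,z)$ is nondecreasing for every $z$.

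The model cases are $g(x)+h(z)$ and $g(x)h(z)$ with $g,h\ge0$. They include the mechanical action, Fermat's principle and the Agmon metric of a single well. The potential may be bounded, and its level sets may change shape arbitrarily as long as they remain convex.

Call $\min_t g(v(t))$ the *depth* of the arc $v$. Under (H1) and (H2) we obtain the following results.

- The value of (P), as a function of $(b-a,\alpha,\beta)$, is the lower envelope of a one-parameter family of convex functions, indexed by the depth (Theorem 3).
- Every minimizer is an *extremal*, that is, it satisfies the conditions (DBR) and (EL) of Section 3. Conversely, every extremal minimizes $F$ among all arcs in $\Omega$ of the same depth (Theorem 6 and Corollary 7).
- If $\alpha$ or $\beta$ is a minimum point of $g$, then an arc solves (P) if and only if it is an extremal.
- If the data are $C^2$ and $\Phi_{zz}>0$, a solution of the Euler-Lagrange equation in $\Omega$ is determined by its depth (Corollary 8).

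The restriction on the depth cannot be dropped for general endpoints (Example 1). Quasiconvexity is the exact hypothesis for the convexity statement: the distance with continuous weight $g\ge0$ from a minimum point of $g$ is convex for every norm if and only if $g$ is quasiconvex (Theorem 4).

The infinitesimal form of these results needs no special structure. Let $H\in C^2$ with $H_{pp}>0$. If $H$ is concave in $x$, every orbit has Morse index zero. We prove that if $H$ is only quasiconcave in $x$, then every orbit on which $H_x\ne0$ has index at most one, whatever its length and whatever the dimension (Theorem 9). If quasiconcavity fails, no bound on the index survives the addition of convex quadratic functions of $p$ (Theorem 10).

Finally we treat noncoercive problems. Suppose that $\alpha$ minimizes $g$, that $\beta$ does not, and that $f$ is convex in $z$ with a uniform limiting intercept at infinity. Then there are thresholds $T_1\le T_2$ such that (P) has no minimum for $b-a<T_1$ and has a Lipschitz minimizer for $b-a>T_2$. They coincide unless the value is affine between them (Theorem 12).

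For $n=1$ our results do not contain those of [13], where the integrand is only lower semicontinuous and need not be monotone in the state.

Several ingredients come from earlier work. Treating the clock as an unknown goes back to Dubovitskii and Milyutin (see [12]), and its use for sufficiency is taken from [13]. The proof of Theorem 3 rests on the convexity of the problem of visiting convex sets in a given order, familiar in computational geometry [11]. Lemma 2 is the reparametrization of [1], and the existence proof in Section 5 adapts those of [6], [7]. Convexity of solutions of eikonal and Hamilton-Jacobi equations under convexity hypotheses on the data is studied in [2], [4].

Section 2 introduces the convex problems, and Section 3 contains the optimality conditions. Section 4 deals with the Morse index and Section 5 with existence. The lemmas are proved in Section 6.

## 2. An equivalent family of convex problems

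For $\sigma\in g(\mathbb R^n)$ put $g_\sigma:=\max\{g,\sigma\}$ and consider

$$(\mathrm P_\sigma)\qquad\text{minimize } F_\sigma(v):=\int_a^b\Phi(g_\sigma(v),v')\,dt,\qquad v\in\Omega_\sigma,$$

where $\Omega_\sigma$ is the set of arcs in $\Omega$ which meet $C_\sigma$. We use the symbols $F$ and $F_\sigma$ for arcs defined on any interval.

Let $V(T,\alpha,\beta)$ and $V_\sigma(T,\alpha,\beta)$ be the infima of (P) and $(\mathrm P_\sigma)$ when $b-a=T$. Both are finite. By (H2),

$$F(v)\le F_\sigma(v),\quad\text{with equality if $v$ has depth $\sigma$.}\tag{1}$$

We denote by $\Phi^{**}(s,\cdot)$ the convex envelope of $\Phi(s,\cdot)$.

**Lemma 1.** *Let $s\ge\sigma$, $x,x'\in C_s$ and $\theta,\varepsilon>0$. There is a piecewise affine arc $w:[0,\theta]\to\mathbb R^n$ from $x$ to $x'$ such that*
$$F_\sigma(w)\le\theta\,\Phi^{**}\Big(s,\frac{x'-x}{\theta}\Big)+\varepsilon .$$

**Lemma 2.** *For every $w\in\Omega_\sigma$ and $\varepsilon>0$ there is a Lipschitz arc $\tilde w\in\Omega_\sigma$ with $F_\sigma(\tilde w)\le F_\sigma(w)+\varepsilon$.*

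**Theorem 3.** *Assume* (H1), (H2). *Each $V_\sigma$ is jointly convex on $(0,+\infty)\times\mathbb R^n\times\mathbb R^n$, and*
$$V=\inf_{\sigma\in g(\mathbb R^n)}V_\sigma .$$
*If $\alpha$ is a minimum point of $g$, then $V(\cdot,\alpha,\cdot)=V_{g(\alpha)}(\cdot,\alpha,\cdot)$ is jointly convex.*

*Proof.* The formula for $V$ follows from (1). If $\alpha$ minimizes $g$, all arcs from $\alpha$ have depth $g(\alpha)$. So only the convexity of $V_\sigma$ needs proof.

For $j=1,2$ let $w_j:[0,T_j]\to\mathbb R^n$ be a Lipschitz arc from $\alpha_j$ to $\beta_j$ which lies in $C_\sigma$ at some time $\tau_{j,0}$. Let $\lambda_1,\lambda_2>0$ have sum $1$.

Fix $\eta\in(0,1)$ and put $s_i:=\sigma+i\eta$. Let $k\ge1$ be the least integer such that both arcs lie in $C_{s_k}$. For $1\le i\le k$ let $\tau_{j,-i}$ be the first, and $\tau_{j,i}$ the last, time at which $w_j$ belongs to $C_{s_i}$. Then
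$$0=\tau_{j,-k}\le\dots\le\tau_{j,0}\le\dots\le\tau_{j,k}=T_j .$$

On $I_{j,i}:=(\tau_{j,i-1},\tau_{j,i})$ and on $(\tau_{j,-i},\tau_{j,-i+1})$ we have $g_\sigma(w_j)\ge s_{i-1}$. The velocities are bounded and $\Phi$ is uniformly continuous on compact sets. Hence on these intervals
$$\Phi(s_i,w_j')\le\Phi(g_\sigma(w_j),w_j')+\omega(\eta),\tag{2}$$
where $\omega(\eta)\to0$ as $\eta\to0$.

Now average the times as well as the positions:
$$t_i:=\sum_j\lambda_j\tau_{j,i},\qquad x_i:=\sum_j\lambda_jw_j(\tau_{j,i}),\qquad |i|\le k .$$
By (H1), $x_i\in C_{s_{|i|}}$. Let $i\ge1$. If $\theta:=t_i-t_{i-1}$ vanishes, then $x_i=x_{i-1}$. Otherwise Jensen's inequality gives
$$\theta\,\Phi^{**}\Big(s_i,\frac{x_i-x_{i-1}}\theta\Big)\le\sum_j\lambda_j\int_{I_{j,i}}\Phi(s_i,w_j')\,dt .$$
Both $x_{i-1}$ and $x_i$ lie in $C_{s_i}$, so Lemma 1 joins them in time $\theta$ at a cost exceeding the right-hand side by arbitrarily little. The negative indices are treated in the same way.

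The concatenated arc passes through $x_0\in C_\sigma$. By (2),
$$V_\sigma\Big(\sum_j\lambda_j(T_j,\alpha_j,\beta_j)\Big)\le\sum_j\lambda_j\big(F_\sigma(w_j)+T_j\,\omega(\eta)\big).$$
Let $\eta\to0$ and take the infimum over $w_1,w_2$, using Lemma 2. □

The next result shows that (H1) cannot be weakened.

**Theorem 4.** *Let $g:\mathbb R^n\to[0,+\infty)$ be any continuous function attaining its minimum at $\alpha$. Given a norm $\|\cdot\|$, put*
$$d(x):=\inf\Big\{\int_0^1g(v)\|v'\|\,dt:\ v(0)=\alpha,\ v(1)=x\Big\}.$$
*Then $d$ is convex for every norm if and only if $g$ is quasiconvex.*

*Proof.* (*Sufficiency*). Apply Theorem 3 with $\Phi(s,z)=s^+\|z\|$.

(*Necessity*). The function $d$ is locally Lipschitz. At each point $x\neq\alpha$ where it is differentiable,
$$\|\nabla d(x)\|_*=g(x),\tag{3}$$
where $\|\cdot\|_*$ is the dual norm. Indeed, $\le$ follows by using segments. The opposite inequality follows from
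$$d(x)\ge\min_{\|y-x\|=r}d(y)+r\min_{\|y-x\|\le r}g(y),\qquad 0<r<\|x-\alpha\|.$$

Fix a unit vector $e$, and let $d_k$ correspond to the dual norm $\max\{|p\cdot e|,|p|/k\}$. The convex functions $u_k:=d_k/k$ vanish at $\alpha$ and satisfy $|\nabla u_k|\le g$ and $|\partial_eu_k|\le g/k$ a.e. A subsequence therefore converges locally uniformly to a convex function $u$ which is constant on the lines parallel to $e$.

For almost every such line $L$, the function $u$ is differentiable along $L$, with $|\nabla u|$ equal to a constant $m$, and all the $u_k$ are differentiable on a set $L'\subset L\setminus\{\alpha\}$ of full measure in $L$. On $L'$ we have $\nabla u_k\to\nabla u$ by [15, Theorem 24.5]. Thus (3) gives
$$g=\lim_k\max\{|\partial_ed_k|,m\}\quad\text{on }L'.$$
Since $\partial_ed_k$ is monotone on $L'$, it follows that $g(x_2)\le\max\{g(x_1),g(x_3)\}$ whenever $x_1,x_2,x_3$ lie on $L'$ in this order. By continuity the same holds on every line parallel to $e$, and $e$ is arbitrary. □

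**Remark 1.** Taking $g=\sqrt{U-\min U}$, we find that the Agmon distance to a minimum point of a continuous potential $U$ is convex whenever $U$ has convex sublevel sets.

## 3. Necessary and sufficient conditions for optimality

We call $v\in\Omega$ an *extremal* if there are $c\in\mathbb R$ and $p\in L^\infty(a,b;\mathbb R^n)$ with the following two properties.

**(DBR)** For a.e. $t$,
$$f(v(t),z)\ge p(t)\cdot z+c\quad\text{for all }z\in\mathbb R^n,\text{ with equality at }z=v'(t).$$

**(EL)** For every $y\in\Omega$ such that $g(y(t))\le g(v(t))$ on $[a,b]$,
$$\int_a^bp\cdot(y'-v')\,dt\ge0 .$$

Condition (DBR) says that $p(t)$ is a subgradient of $f(v(t),\cdot)$ at $v'(t)$ in the sense of Convex Analysis, and that $f(v,v')-p\cdot v'=c$. Condition (EL) is the weak form of the statement that $p'$ is an outer normal at $v(t)$ to the sublevel set $C_{g(v(t))}$. No derivative of $g$ or $\Phi$ is involved, and $p$ may jump.

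For a fixed $c$ put
$$K(s):=\{q\in\mathbb R^n:\Phi(s,z)\ge q\cdot z+c\ \text{ for all }z\},\qquad N(s,z):=\sup_{q\in K(s)}q\cdot z .$$

**Lemma 5.** *We have $K(\sigma)\ne\emptyset$ if and only if $c\le\Phi^{**}(\sigma,0)$. The sets $K(s)$ are compact, convex and increasing in $s$, and $K$ has closed graph. If $K(\sigma)\neq\emptyset$, then for $s\ge\sigma$:*

i) *$N$ is sublinear in $z$, nondecreasing in $s$, and upper semicontinuous;*

ii) *$N(s,z)\le\Phi(s,z)-c$, and $|N(s,z)|\le L|z|$ with $L$ uniform for bounded $s$;*

iii) *$N(s,z)=\inf_{\theta>0}\theta\,[\Phi^{**}(s,z/\theta)-c]$.*

The following theorem is our main result.

**Theorem 6.** *Assume* (H1), (H2), *and let $v\in\Omega$ have depth $\sigma$. Then $v$ is a minimizer for $(\mathrm P_\sigma)$ if and only if it is an extremal. In this case $c$ can be taken to be any subgradient of $V_\sigma(\cdot,\alpha,\beta)$ at $b-a$.*

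*Proof.* Put $T:=b-a$ and $s(t):=g(v(t))$, and fix $t_0$ with $s(t_0)=\sigma$. Let
$$\mathcal Y:=\{y\in\Omega:\ g(y(t))\le s(t)\text{ on }[a,b]\}.$$
This set is convex and contains $v$. We omit $\alpha,\beta$ from the arguments of $V_\sigma$.

(*Necessity*). Let $F(v)=V_\sigma(T)$. By Theorem 3, $V_\sigma$ has a subgradient at $T$. Let $c$ be any one, so that
$$V_\sigma(T')-cT'\ge m:=F(v)-cT\qquad\text{for all }T'>0.\tag{4}$$
Inserting at $v(t_0)$ a loop given by Lemma 1, we get $V_\sigma(T+1)\le F(v)+\Phi^{**}(\sigma,0)$. Hence $c\le\Phi^{**}(\sigma,0)$, and Lemma 5 applies.

We claim that
$$\int_a^bN(s(t),y'(t))\,dt\ge m\qquad\text{for every }y\in\mathcal Y.\tag{5}$$
Take a partition of $[a,b]$ into closed intervals $J_i$, with $t_0$ among the nodes. Let $r_i:=\max_{J_i}s$, and let $\Delta_i$ be the increment of $y$ on $J_i$. The values of $y$ at the ends of $J_i$ lie in $C_{r_i}$, and $y(t_0)\in C_\sigma$.

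Join consecutive values by Lemma 1, in arbitrary times $\theta_i>0$. Then (4) gives
$$m\le\sum_i\theta_i\,[\Phi^{**}(r_i,\Delta_i/\theta_i)-c].$$
Minimizing over the $\theta_i$ and using Lemma 5, we obtain
$$m\le\sum_iN(r_i,\Delta_i)\le\sum_i\int_{J_i}N(r_i,y')\,dt .$$
The function $N(\cdot,z)$ is right-continuous, being nondecreasing and upper semicontinuous. So (5) follows by dominated convergence as the mesh tends to zero.

We now use the Mazur-Orlicz theorem [14]: if $S$ is sublinear on a real vector space and $Z$ is a nonempty convex subset, then there is a linear functional $\Lambda\le S$ with $\inf_Z\Lambda=\inf_ZS$. Apply it in $L^1(a,b;\mathbb R^n)$ to
$$S(\zeta):=\int_a^bN(s(t),\zeta(t))\,dt,\qquad Z:=\{y':y\in\mathcal Y\}.$$
By Lemma 5 ii), $\Lambda$ is bounded, so it is represented by some $p\in L^\infty$. Testing with $\zeta=z\mathbf 1_E$, for $z\in\mathbb Q^n$ and $E$ measurable, we find $p(t)\in K(s(t))$ a.e. This is the inequality in (DBR).

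By (5), $\int_a^b p\cdot y'\,dt\ge m$ for all $y\in\mathcal Y$. In particular,
$$m\le\int_a^bp\cdot v'\,dt\le\int_a^b[f(v,v')-c]\,dt=m .$$
This proves the equality in (DBR), and (EL) follows.

(*Sufficiency*). Let $v$ be an extremal. Since $p(t)\in K(s(t))$ a.e. and $K$ has closed graph, letting $t\to t_0$ shows that $K(\sigma)\ne\emptyset$. By (DBR) and (EL),
$$F(v)-cT=\int_a^bp\cdot v'\,dt\le\int_a^bN(s(t),y')\,dt\qquad\text{for all }y\in\mathcal Y.\tag{6}$$

Let $w\in\Omega_\sigma$, with $w(\tau_0)\in C_\sigma$. We shall construct $y\in\mathcal Y$ which visits points of $w$, moving to each of them only when $v$ is at the corresponding level.

Fix $\eta>0$ and put $s_i:=\sigma+i\eta$. Let $k$ be the number of indices $i\ge1$ with $s_i<g(\beta)$, and $l$ the number with $s_i<g(\alpha)$.

- For $1\le i\le k$, let $t_i$ and $\tau_i$ be the last times at which $v$ and $w$, respectively, lie in $C_{s_i}$.
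- For $1\le i\le l$, let $t_{-i}$ and $\tau_{-i}$ be the first such times.

Put $\tau_{-l-1}:=a$, $\tau_{k+1}:=b$ and $y_i:=w(\tau_i)$. The $\tau_i$ are nondecreasing in $i$. The $t_i$ with $i\ne0$ are strictly increasing, lie in $(a,b)$, and satisfy $s(t_i)=s_{|i|}$. Moreover, for $-l\le i\le k$,
$$g(y_i)\le s(t)\quad\text{on }[t_i,b]\text{ if }i>0,\quad\text{on }[a,t_i]\text{ if }i<0,\quad\text{on }[a,b]\text{ if }i=0.\tag{7}$$

For small $\varepsilon>0$ the intervals listed below are disjoint. Define a continuous arc $y$, constant between them, as follows.

- On $[a,a+\varepsilon]$, $y=(1-\chi)v+\chi y_{-l}$, where $\chi$ increases affinely from $0$ to $1$.
- On $[t_i-\varepsilon,t_i]$, for $-l\le i\le-1$, $y$ goes affinely from $y_i$ to $y_{i+1}$.
- On $[t_i,t_i+\varepsilon]$, for $1\le i\le k$, $y$ goes affinely from $y_{i-1}$ to $y_i$.
- On $[b-\varepsilon,b]$, $y=(1-\chi)y_k+\chi v$, where $\chi$ again increases affinely from $0$ to $1$.

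By (7) and (H1), $y\in\mathcal Y$. Insert it in (6) and let $\varepsilon\to0$. By upper semicontinuity, $[t_i,t_i+\varepsilon]$ contributes in the limit at most $N(s_i,y_i-y_{i-1})$.

On $[b-\varepsilon,b]$ we have $y'=\chi v'+(v-y_k)/\varepsilon$, which differs from $(\beta-y_k)/\varepsilon$ by a term tending to zero in $L^1$. Since $g(\beta)\le s_{k+1}$, this interval contributes at most $N(s_{k+1},y_{k+1}-y_k)$. The remaining intervals are symmetric. Therefore
$$F(v)-cT\le\sum_{i=1}^{k+1}N(s_i,y_i-y_{i-1})+\sum_{i=1}^{l+1}N(s_i,y_{-i+1}-y_{-i}).$$

On $(\tau_{i-1},\tau_i)$ and on $(\tau_{-i},\tau_{-i+1})$ we have $g_\sigma(w)\ge s_i-\eta$. By the sublinearity and monotonicity of $N$,
$$F(v)-cT\le\int_a^bN(g_\sigma(w)+\eta,w')\,dt .$$
Letting $\eta\to0$ and using Lemma 5 ii), we obtain $F(v)-cT\le F_\sigma(w)-cT$. Since $F_\sigma(v)=F(v)$, the arc $v$ solves $(\mathrm P_\sigma)$. □

**Corollary 7.** *Assume* (H1), (H2).

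i) *Every minimizer for* (P) *is an extremal.*

ii) *An extremal $v$ of depth $\sigma$ satisfies $F(v)\le F(w)$ for every $w\in\Omega$ of depth $\sigma$. It solves* (P) *if and only if $\sigma$ minimizes the function $r\mapsto V_r(b-a,\alpha,\beta)$ of one real variable.*

iii) *If $\alpha$ or $\beta$ is a minimum point of $g$, then $v\in\Omega$ solves* (P) *if and only if it is an extremal.*

*Proof.* By (1), a minimizer for (P) of depth $\sigma$ solves $(\mathrm P_\sigma)$, which gives i). Statement ii) follows from Theorems 3 and 6 and from (1). In case iii) all arcs in $\Omega$ have the same depth. □

**Remark 2.** The inequality $c\le\Phi^{**}(\sigma,0)$ found in the proof corresponds to the bound $c\le\min_sf(s,0)$ of [13].

**Corollary 8.** *In addition to* (H1), (H2), *let $g\in C^2$, and let $\Phi$ be $C^2$ near $g(\mathbb R^n)\times\mathbb R^n$ with $\Phi_{zz}>0$. Then every $C^2$ solution $v\in\Omega$ of the Euler-Lagrange equation is an extremal, and two such solutions of the same depth coincide.*

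*In particular, the solutions issuing from a minimum point of $g$ at time $a$ are global minimizers for as long as they exist, and no two of them are at the same point at a later time.*

*Proof.* Put $p:=\Phi_z(g(v),v')$. Conservation of energy and convexity in $z$ give (DBR). The equation reads $p'=\Phi_s\nabla g(v)$, with $\Phi_s\ge0$. By quasiconvexity, $g(y)\le g(v)$ implies $\nabla g(v)\cdot(y-v)\le0$. An integration by parts gives (EL).

Let $v_1,v_2$ be solutions of depth $\sigma$. Both solve $(\mathrm P_\sigma)$. Suppose first that $g(\alpha)>\sigma$. For $x$ near $\alpha$, add $(1-(t-a)/\varepsilon)(x-\alpha)$ to $v_j$ on an interval $[a,a+\varepsilon]$ where $g(v_j)>\sigma$. The new arc still meets $C_\sigma$. Its cost is a differentiable function of $x$, with gradient $-p_j(a)$ at $\alpha$.

This function touches the convex function $V_\sigma(b-a,\cdot,\beta)$ from above at $\alpha$. So every subgradient of the latter at $\alpha$ equals $-p_j(a)$. Hence $p_1(a)=p_2(a)$ and $v_1=v_2$. The case $g(\beta)>\sigma$ is symmetric.

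If $g(\alpha)=g(\beta)=\sigma$, the affine arc lies in $C_\sigma$. By the strict Jensen inequality for $\Phi(\sigma,\cdot)$, it is the only solution of $(\mathrm P_\sigma)$. The last assertion follows from what has been proved and from Corollary 7 iii). □

**Example 1.** Let $n=1$ and $f=z^2+g(x)$, where $g$ is smooth and nondecreasing, $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,+\infty)$. For $\alpha=\beta=2$ the constant arc is an extremal of cost $b-a$. Going to $0$ in unit time, resting there, and returning in unit time costs at most $10$. So an extremal can be beaten by an arc of a different depth.

## 4. The Morse index for quasiconcave Hamiltonians

Under (H1), (H2) the Hamiltonian $H(x,p)=\sup_z[p\cdot z-f(x,z)]$ is a nonincreasing function of $g(x)$. Hence it is *quasiconcave* in $x$, that is, $-H(\cdot,p)$ is quasiconvex. In this section we keep only this property. It also holds for Lagrangians not of the form considered so far, such as $\frac12|z-\psi(x_2)e_1|^2$ with $\psi$ monotone.

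Let $H\in C^2(\mathbb R^n\times\mathbb R^n)$ with $H_{pp}>0$. An *orbit* is a solution of $x'=H_p$, $p'=-H_x$ on a compact interval $[a,b]$. The second variation of the action along it is
$$Q(\delta)=\int_a^bq\,dt,\qquad q:=H_{pp}^{-1}(\delta'-H_{px}\delta)\cdot(\delta'-H_{px}\delta)-H_{xx}\delta\cdot\delta ,$$
where $(H_{px})_{ij}=H_{p_ix_j}$. The *index* of the orbit is the largest dimension of a space of $C^1$ variations, vanishing at $a$ and $b$, on which $Q$ is negative definite. By the Morse index theorem it counts, with multiplicity, the points of $(a,b)$ conjugate to $a$.

**Theorem 9.** *Let $H(\cdot,p)$ be quasiconcave for every $p$, and consider an orbit on which $H_x\neq0$. Then $\varphi:=p'\cdot x'$ has at most one zero, and the index is at most one. If $\varphi$ has no zero in $(a,b)$, the index is zero.*

*Proof.* A quasiconcave function has no strict local minimum along a line. Hence
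$$H_{xx}\eta\cdot\eta\le0\qquad\text{whenever }H_x\cdot\eta=0.\tag{8}$$
Put $X:=x'$ and $P:=p'=-H_x\neq0$. Differentiating Hamilton's equations gives
$$X'=H_{px}X+H_{pp}P,\qquad P'=-H_{xx}X-H_{px}^TP,$$
so that
$$\varphi'=H_{pp}P\cdot P-H_{xx}X\cdot X .$$
By (8), $\varphi'>0$ at every zero of $\varphi$. Thus $\varphi$ has at most one zero $t_*$, and it is simple.

Away from $t_*$ write $\delta=\eta+\kappa X$ with $\kappa:=P\cdot\delta/\varphi$. Then $P\cdot\eta=0$ and
$$\delta'-H_{px}\delta=\eta'-H_{px}\eta+\kappa'X+\kappa H_{pp}P .$$
Using the inequality $H_{pp}^{-1}u\cdot u\ge2\kappa P\cdot u-\kappa^2H_{pp}P\cdot P$, we find
$$\begin{aligned}q&\ge2\kappa\big(P\cdot\eta'-P\cdot H_{px}\eta-H_{xx}X\cdot\eta\big)+2\kappa\kappa'\varphi+\kappa^2\varphi'-H_{xx}\eta\cdot\eta\\&=2\kappa\,(P\cdot\eta)'+(\kappa^2\varphi)'-H_{xx}\eta\cdot\eta\ \ge\ (\kappa^2\varphi)' .\end{aligned}$$
The last step uses $P\cdot\eta\equiv0$ and (8).

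If $t_*$ exists, impose $P(t_*)\cdot\delta(t_*)=0$. This holds automatically when $t_*$ is an endpoint. Then $\kappa$ is bounded, so $\kappa^2\varphi$ tends to zero at $t_*$, as well as at $a$ and $b$. Integration gives $Q(\delta)\ge0$. We have imposed at most one linear condition on $\delta$, and none if $\varphi\ne0$ in $(a,b)$. □

Quasiconcavity in $x$ is unaffected by adding a function of $p$. The converse of Theorem 9 therefore takes the following form.

**Theorem 10.** *Suppose that $H(\cdot,p_0)$ is not quasiconcave for some $p_0$. Then for every $m\in\mathbb N$ there is a convex quadratic polynomial $k(p)$ such that $H+k$ has an orbit of index at least $m$.*

*Proof.* There are $x_0$, a unit vector $e$ and $r_1<0<r_2$ such that $\gamma(r):=-H(x_0+re,p_0)$ satisfies $\gamma(0)>\max\{\gamma(r_1),\gamma(r_2)\}$. Choose a regular value $c$ of $\gamma$ strictly between these two numbers. The equation $r''=\gamma'(r)$ has a nonconstant periodic solution with $\frac12r'^2=\gamma(r)-c$, which sweeps the component of $\{\gamma>c\}$ containing $0$.

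Its derivative solves $w''=\gamma''(r)w$ and has infinitely many zeros. By Sturm's theory, for $L$ large the form
$$\int_0^L\big(w'^2+\gamma''(r)w^2\big)\,d\tau\tag{9}$$
is negative definite on a space $W$ of dimension $m+n$, consisting of $C^1$ functions vanishing at $0$ and $L$.

Let $k(p):=((p-p_0)\cdot e)^2/(2\varepsilon^2)$. The substitution $p=p_0+\varepsilon\pi$, $t=\varepsilon\tau$ transforms the orbits of $H+k$ into those of
$$G(x,\pi):=H(x,p_0+\varepsilon\pi)+\tfrac12(\pi\cdot e)^2,$$
and multiplies $Q$ by a positive constant. Take the orbit of $G$ with initial data $(x_0+r(0)e,\,r'(0)e)$. For small $\varepsilon$ it exists on $[0,L]$, with $\pi$ bounded uniformly in $\varepsilon$, and $x\to x_0+re$ uniformly as $\varepsilon\to0$.

For $w\in W$ let $\delta_w$ solve $\delta'=G_{\pi x}\delta+w'e$, $\delta(0)=0$. The map $w\mapsto\delta_w$ is linear and injective. Since $G_{\pi x}=O(\varepsilon)$, we have $\delta_w\to we$ uniformly. Since $G_{\pi\pi}\ge e\otimes e$, we also have $G_{\pi\pi}^{-1}e\cdot e\le1$. So the second variation for $G$ satisfies
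$$Q(\delta_w)\le\int_0^L\big(w'^2-G_{xx}\delta_w\cdot\delta_w\big)\,d\tau .$$
The right-hand side converges to (9), hence it is negative definite on $W$ for small $\varepsilon$. The condition $\delta_w(L)=0$ leaves a subspace of dimension at least $m$. □

**Corollary 11.** *Let $H\in C^2$ with $H_{pp}>0$, and suppose that $Z:=\{H_x=0\}$ has zero $(2n-1)$-dimensional Hausdorff measure. The following are equivalent:*

i) *$H(\cdot,p)$ is quasiconcave for every $p$;*

ii) *for every convex quadratic polynomial $k(p)$, all orbits of $H+k$ have index at most one;*

iii) *the indices of all these orbits have a common bound.*

*Proof.* Clearly ii) implies iii), and iii) implies i) by Theorem 10. Assume i). The initial data whose orbits meet $Z$ form the image of a subset of $Z\times\mathbb R$ under a $C^1$ map, hence a Lebesgue null set. So every orbit is a uniform limit of orbits to which Theorem 9 applies. Negativity of $Q$ on a fixed plane of variations persists under small perturbations of the orbit, and ii) follows. □

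**Example 2.** Let $n\ge2$, and let $U\in C^2(\mathbb R^n)$ have convex superlevel sets and at most countably many critical points. Then every solution of Newton's equation $x''=-\nabla U(x)$ has index at most one on every compact time interval.

## 5. Existence of the minimum for noncoercive integrands

We return to (H1), (H2). Let $\alpha$ be a minimum point of $g$, and put
$$\sigma:=g(\alpha),\qquad M:=g(\beta),\qquad\mu:=f(\alpha,0).$$
We assume that $M>\sigma$ and that the following holds.

- **(H3)** Each $\Phi(s,\cdot)$ is convex, and there is a continuous function $\lambda:[\sigma,M]\to\mathbb R$ such that $\Phi(s,z)-q\cdot z\to\lambda(s)$ as $|z|\to\infty$, uniformly for $s\in[\sigma,M]$ and $q\in\partial_z\Phi(s,z)$.

Put $c_0:=\max\lambda$. By Theorem 3 the function $V(T):=V(T,\alpha,\beta)$ is convex. Denote its one-sided derivatives by $V'_\pm$ and define
$$T_1:=\inf\{T>0:V'_-(T)\ge c_0\},\qquad T_2:=\inf\{T>0:V'_+(T)>c_0\},$$
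with $\inf\emptyset=+\infty$. Then $T_1\le T_2$, and $V$ is affine with slope $c_0$ on $(T_1,T_2)$.

**Theorem 12.** *Under the assumptions of this section,* (P) *has no minimum if $b-a<T_1$, and has a Lipschitz minimizer if $b-a>T_2$. Moreover, $T_2<+\infty$ if and only if $c_0<\mu$, and $T_1=+\infty$ if $c_0>\mu$.*

*Proof.* Put $T:=b-a$.

(*Nonexistence*). By convexity, the intercept $\Phi(s,z)-q\cdot z$ is nonincreasing along rays from the origin. So it is always at least $\lambda(s)$ for $s\in[\sigma,M]$.

If $v$ is a minimizer, then by Theorem 6 it satisfies (DBR) with $c=V'_-(T)$. Hence $c\ge\lambda(g(v(t)))$ for a.e. $t$ such that $g(v(t))\le M$. The continuous function $g(v(\cdot))$ takes every value in $[\sigma,M]$, so $c\ge c_0$. Thus $T\ge T_1$.

(*Existence*). Let $T>T_2$, and choose $c_1$ with $c_0<c_1<c:=V'_+(T)$. Choose $R>0$ such that the intercepts are at most $c_1$ for $|z|=R$ and $s\in[\sigma,M]$.

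Let $(w_j)$ be a minimizing sequence. On each component of $\{g(w_j)>M\}$ replace $w_j$ by its chord, which lies in $C_M$. By (H2) and Jensen's inequality for $\Phi(M,\cdot)$, the cost does not increase. So we may assume $g(w_j)\le M$.

Reparametrize $w_j$ by a clock with derivative $\rho_j:=\max\{1,|w_j'|/R\}$. The duration increases by $\Delta_j:=\int_a^b(\rho_j-1)\,dt$. For $|z|=R$, $\rho\ge1$ and $q\in\partial_z\Phi(s,z)$, convexity gives
$$\rho\,\Phi(s,z)-\Phi(s,\rho z)\le(\rho-1)\,(\Phi(s,z)-q\cdot z)\le(\rho-1)c_1 .$$
Therefore
$$V(T)+c\Delta_j\le V(T+\Delta_j)\le F(w_j)+c_1\Delta_j ,$$
and so $\int_a^b(|w_j'|-R)^+dt=R\Delta_j\to0$.

The derivatives are thus equi-integrable, and a subsequence converges weakly in $W^{1,1}$ to some $v\in\Omega$ with $|v'|\le R$. Since $f$ is continuous, nonnegative and convex in $z$, the functional $F$ is sequentially weakly lower semicontinuous (see [5]). Hence $v$ is a minimizer.

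Finally, Jensen's inequality and the possibility of resting at $\alpha$ give, for $T>1$,
$$T\,\Phi\Big(\sigma,\frac{\beta-\alpha}T\Big)\le V(T)\le V(1)+\mu(T-1).$$
Thus $V'_\pm(T)$ increases to $\mu$ as $T\to+\infty$, which proves the last assertions. □

**Remark 3.** The theorem does not decide the borderline range $T_1\le b-a\le T_2$. The alternative between $c_0<\mu$ and $c_0>\mu$ is the one found for scalar problems in [13, Remark 6].

**Example 3.** Let $f=g(x)+\sqrt{1+|z|^2}$, where $g\ge0$ satisfies (H1) and $g(\alpha)=0<g(\beta)$. Then $\lambda(s)=s$, $c_0=g(\beta)$ and $\mu=1$. If $g(\beta)>1$, the minimum does not exist for any value of $b-a$. If $g(\beta)<1$, it exists for all large $b-a$.

It never exists for small $b-a$. Indeed, $V(T)\ge|\beta-\alpha|$. On the other hand, follow the segment from $\alpha$ to $\beta$, spending the time $T-T^2$ on an initial portion of small fixed length $r$. This gives
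$$V(T)\le|\beta-\alpha|+T\max_{|x-\alpha|\le r}g(x)+O(T^2)\qquad\text{as }T\to0 .$$
Since $r$ is arbitrary, $V'_\pm(T)\to0<c_0$ as $T\to0$, and so $T_1>0$.

## 6. Proofs of lemmas

*Proof of Lemma 1.* Choose a finite convex combination $\sum_j\lambda_jz_j=(x'-x)/\theta$ with
$$\sum_j\lambda_j\Phi(s,z_j)<\Phi^{**}\Big(s,\frac{x'-x}\theta\Big)+\frac\varepsilon\theta .$$
Divide $[0,\theta]$ into $k$ equal parts, and on each part use the velocity $z_j$ for the fraction $\lambda_j$ of the time. The resulting arcs $w_k$ go from $x$ to $x'$ and converge uniformly to the segment, on which $g_\sigma\le s$. Only finitely many velocities occur, so continuity and monotonicity give $\limsup_kF_\sigma(w_k)\le\theta\sum_j\lambda_j\Phi(s,z_j)$. □

*Proof of Lemma 2.* Fix $R_0\ge1$ such that $E:=\{|w'|\le R_0\}$ has positive measure. For $R>R_0$ put $A:=\{|w'|>R\}$ and $\Delta:=\int_A(|w'|-1)\,dt$. Then $\Delta\to0$ as $R\to\infty$, so for large $R$ we can choose $B\subset E$ with $|B|=2\Delta$.

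Define $\tau$ by $\tau(a)=a$ and by $\tau'=|w'|$ on $A$, $\tau'=\frac12$ on $B$, and $\tau'=1$ elsewhere. Then $\tau(b)=b$, and $\tilde w:=w\circ\tau^{-1}$ is Lipschitz, with the same endpoints and image as $w$.

Let $S$ bound $\Phi(g_\sigma(w(t)),z)$ for $t\in[a,b]$ and $|z|\le2R_0$. Since $\Phi\ge0$,
$$F_\sigma(\tilde w)\le F_\sigma(w)+S\int_A|w'|\,dt+S\Delta ,$$
and the last two terms tend to zero as $R\to\infty$. □

*Proof of Lemma 5.* An affine function lies below $\Phi(s,\cdot)$ if and only if it lies below $\Phi^{**}(s,\cdot)$. So $K(\sigma)\ne\emptyset$ implies $c\le\Phi^{**}(\sigma,0)$. Conversely, under this inequality $K(\sigma)$ contains the subdifferential at $0$ of the finite convex function $\Phi^{**}(\sigma,\cdot)$.

Convexity, monotonicity and closedness of the graph follow from the definition and (H2). Moreover $|q|\le\max_{|z|=1}\Phi(s,z)-c$ for $q\in K(s)$. These facts give i) and ii).

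For $s\ge\sigma$, the right-hand side of iii) is the positively homogeneous convex function generated by $\Phi^{**}(s,\cdot)-c$. It lies between $N(s,\cdot)$ and $\Phi^{**}(s,\cdot)-c$, so it is finite and hence continuous. By [15, Theorem 13.5] it is the support function of $K(s)$. □

## References

[1] G. Alberti and F. Serra Cassano, *Non-occurrence of gap for one-dimensional autonomous functionals*, in Calculus of Variations, Homogenization and Continuum Mechanics, World Scientific, 1994, 1–17.

[2] O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. **76** (1997), 265–288.

[3] K. J. Arrow and A. C. Enthoven, *Quasi-concave programming*, Econometrica **29** (1961), 779–800.

[4] T. Z. Boulmezaoud, P. Cieutat and A. Daniilidis, *Gradient flows, second-order gradient systems and convexity*, SIAM J. Optim. **28** (2018), 2049–2066.

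[5] G. Buttazzo, M. Giaquinta and S. Hildebrandt, *One-dimensional Variational Problems*, Clarendon Press, Oxford, 1998.

[6] A. Cellina, *The classical problem of the calculus of variations in the autonomous case: relaxation and Lipschitzianity of solutions*, Trans. Amer. Math. Soc. **356** (2004), 415–426.

[7] F. H. Clarke, *An indirect method in the calculus of variations*, Trans. Amer. Math. Soc. **336** (1993), 655–673.

[8] G. Cupini, M. Guidorzi and C. Marcelli, *Existence of minimizers of free autonomous variational problems via solvability of constrained ones*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 1183–1205.

[9] G. Cupini and C. Marcelli, *Monotonicity properties of minimizers and relaxation for autonomous variational problems*, ESAIM Control Optim. Calc. Var. **17** (2011), 222–242.

[10] G. Dal Maso and H. Frankowska, *Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton-Jacobi equations*, Appl. Math. Optim. **48** (2003), 39–66.

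[11] M. Dror, A. Efrat, A. Lubiw and J. S. B. Mitchell, *Touring a sequence of polygons*, Proc. 35th ACM Symposium on Theory of Computing, 2003, 473–482.

[12] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[13] C. Marcelli, *Necessary and sufficient conditions for optimality of nonconvex, noncoercive autonomous variational problems with constraints*, Trans. Amer. Math. Soc. **360** (2008), 5201–5227.

[14] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires II*, Studia Math. **13** (1953), 137–179.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] R. T. Rockafellar, *Conjugate convex functions in optimal control and the calculus of variations*, J. Math. Anal. Appl. **32** (1970), 174–222.

[17] R. T. Rockafellar and P. R. Wolenski, *Convexity in Hamilton-Jacobi theory I: dynamics and duality*, SIAM J. Control Optim. **39** (2000), 1323–1350.

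[18] A. Seierstad and K. Sydsæter, *Sufficient conditions in optimal control theory*, Internat. Econom. Rev. **18** (1977), 367–391.

[19] V. Zeidan, *First and second order sufficient conditions for optimal control and the calculus of variations*, Appl. Math. Optim. **11** (1984), 209–226.
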